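\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE Disturbance string stability of vehicle platoons
by a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Besselink and Johansson: a platoon is
disturbance string stable if its vehicles share an input-to-state stability
estimate whose gain from the predecessor is at most linear, with slope less
than one. The proof exhibits one explicit bound that every vehicle inherits
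from its predecessor. It yields the local and global conclusions as well as
the statement on the convergence rate, and it carries over to coupling through
outputs. In addition, a local exponential estimate is derived for their
delay-based controller with leader information, assuming a bounded disturbance
input matrix and small initial timing errors relative to the leader. The last
condition is absent from the original closed-loop statement, and an example
shows that it cannot be omitted.
\end{abstract}

\section{Introduction}
Vehicles in a platoon react to one another, so an error made by one of them
travels down the string. Stability of each finite platoon does not prevent
such errors from growing with the number of vehicles. String stability
\cite{swaroop} therefore asks for bounds that do not depend on this number.
Besselink and Johansson \cite{bj} extended the notion to nonlinear platoons
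with a disturbance on every vehicle. Their main stability theorem
\cite[Theorem~2]{bj} derives this \emph{disturbance string stability} from
input-to-state stability of a single vehicle, provided that the gain from its
predecessor is bounded by a linear contraction. It also shows that convergence
rates satisfying a power-type scaling condition pass from the vehicle to the
platoon.

The proof in \cite{bj} first sums a recursion along the string to obtain
boundedness. It then assigns to each vehicle a geometric partition of the time
interval, unrolls a second recursion over this partition, and sums the result
using an envelope of the transient bound. A last step merges the two estimates
to separate the initial condition from the disturbance.

A second route is offered by small-gain theory, surveyed in \cite{survey}. The
closest results are \cite[Lemma~A.1]{jtp} and \cite[Theorem~1]{ingalls}, and
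infinite networks are treated in \cite{mkg}. These arguments establish
stability and uniform attractivity and then rely on a separate construction of
a class $\KL$ bound. Their conclusions do not include the rate statement of
\cite{bj}. Later work on size-independent bounds includes
\cite{knorn,silva} for networks and \cite{mirabilio} for platoons that use
macroscopic information.

This paper makes three contributions. First, and mainly,
\cite[Theorem~2]{bj} is proved in full by one induction over the vehicles,
whose step consists of two applications of the hypothesis. No partition,
series, small-gain lemma, or characterization of input-to-state stability is
needed. Second, the same induction proves the version for output coupling
\cite[Theorem~3]{bj}. Third, the application to the delay-based spacing policy
\cite[Theorem~5]{bj} is proved directly in a corrected form, which assumes a
bounded disturbance input matrix and small initial timing errors relative to
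the leader. Without the latter condition the statement is shown to fail.

Several ingredients are borrowed. Restarting an estimate after a fixed
fraction of the elapsed time goes back to \cite{sontag,jtp}. The use of a
slowly decaying majorant and the condition $\bar\gamma<\lambda^q$ below come
from \cite{bj}, and a similar absorption of a contracted term appears in the
iteration lemma of \cite{gg}. Averaging a comparison function, and asking
whether the initial condition or the input dominates, are standard devices.
The simplification lies in the choice of the induction hypothesis.

Section~\ref{sec_local} states the two stability theorems and
Section~\ref{sec_control} treats the controlled platoon.
Section~\ref{sec_concl} concludes. The complete proof of the main theorem is
Appendix~\ref{app_iss}.

\textit{Notation.} The Euclidean norm is $|\cdot|$. The supremum of $|x|$ over
an interval $T$ is $\|x\|_\infty^T$, and $T$ is omitted when it is the whole
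domain of $x$. Class $\Kinf$ consists of the increasing homeomorphisms of
$[0,\infty)$, which are understood to map $\infty$ to $\infty$. A continuous
function $\beta(r,s)$ of $r,s\geq0$ is of class $\KL$ if it vanishes at $r=0$,
increases strictly in $r$, and decreases to zero in $s$. Maxima over $i$ range
over $\{0,\ldots,N\}$, and quantities with vehicle index $-1$ are zero.

\section{Local conditions for disturbance string stability}\label{sec_local}
Consider the platoon
\begin{align}
\frac{\dd x_i}{\dd\theta}=f(x_i,x_{i-1},w_i),\quad i=0,\ldots,N,
\label{eq_sys}
\end{align}
with states $x_i\in\R^n$, disturbances $w_i\in\R^m$, and locally Lipschitz
$f$. The variable $\theta$ stands for either time or position. The following
property was introduced in \cite{bj}.

\begin{definition}\label{def_dss}
A platoon is disturbance string stable if there are $\bar\beta\in\KL$,
$\bar\sigma\in\Kinf$, and $\bar c,\bar c_w>0$, all independent of $N$, such
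that the following holds. Whenever $\max_i|x_i(\theta_0)|<\bar c$ and
$\max_i\|w_i\|_\infty<\bar c_w$, the solution exists for all
$\theta\geq\theta_0$ and
\begin{align}
\max_i|x_i(\theta)|
&\leq\bar\beta\Big(\max_i|x_i(\theta_0)|,\theta-\theta_0\Big)\nonumber\\
&\qquad+\bar\sigma\Big(\max_i\|w_i\|_\infty^{[\theta_0,\theta]}\Big).
\label{eq_dss}
\end{align}
The property is called global if $\bar c=\bar c_w=\infty$.
\end{definition}

The main result is \cite[Theorem~2]{bj}, with all three of its conclusions.

\begin{theorem}\label{thm_iss}
Let $\beta\in\KL$, $\gamma,\sigma\in\Kinf$, and $c,c_w\in(0,\infty]$. Suppose
that, for all $i$ and $\theta_0$, the trajectory $x_i$ of (\ref{eq_sys})
exists for all $\theta\geq\theta_0$ and satisfies
\begin{align}
|x_i(\theta)|&\leq\beta\big(|x_i(\theta_0)|,\theta-\theta_0\big)
+\gamma\big(\|x_{i-1}\|_\infty^{[\theta_0,\theta]}\big)\nonumber\\
&\qquad+\sigma\big(\|w_i\|_\infty^{[\theta_0,\theta]}\big)
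\label{eq_iss}
\end{align}
whenever
\begin{align}
|x_i(\theta_0)|<c,\quad\|x_{i-1}\|_\infty<c,\quad\|w_i\|_\infty<c_w.
\label{eq_range}
\end{align}
Suppose also that $\gamma(r)\leq\bar\gamma r$ for some $\bar\gamma<1$ and all
$r\geq0$. Then:
\begin{enumerate}
\item[(i)] The platoon is disturbance string stable.
\item[(ii)] If there is $q>0$ such that
\begin{align}
\beta(r,\omega s)\leq\omega^{-q}\beta(r,s)\label{eq_slow}
\end{align}
for all $r,s\geq0$ and $0<\omega\leq1$, then one can take
$\bar\beta(r,s)=c_\beta\beta(\alpha(r),s)$ with $c_\beta>0$ and
$\alpha\in\Kinf$.
\item[(iii)] If $c=c_w=\infty$, these conclusions are global.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_iss}.
\end{proof}

The idea is as follows. Let $r$ and $d$ be the sizes of the initial condition
and the disturbance. For suitable $\alpha$, $\bar\sigma$, $c_\beta$, and with
$R=\max\{\alpha(r),\bar\sigma(d)\}$, the bound
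\begin{align*}
\min\big\{R,\;c_\beta\beta(R,\theta-\theta_0)+\bar\sigma(d)\big\}
\end{align*}
passes unchanged from each vehicle to its follower. Whichever value $R$ takes,
one of the two entries of this minimum already gives (\ref{eq_dss}).

\begin{remark}
The proof does not use that the vehicles have the same $f$, only that they
share (\ref{eq_iss}). It also needs $\beta(r,\cdot)$ only for $r<c$. If
$\beta$ is defined only there, any $\bar c>0$ with $\alpha(\bar c)<c$ can be
used.
\end{remark}

Next, let the vehicles interact through outputs,
\begin{align}
\frac{\dd x_i}{\dd\theta}=f(x_i,y_{i-1},w_i),\quad y_i=h(x_i),
\label{eq_sysy}
\end{align}
for $i=0,\ldots,N$. The following is \cite[Theorem~3]{bj}, in which only the
gain between successive outputs has to be small.

\begin{theorem}\label{thm_ios}
Let $\beta_x,\beta_y\in\KL$, $\gamma_x,\gamma_y,\sigma_x,\sigma_y\in\Kinf$,
and $c,c_w>0$. Suppose that, for all $i$ and $\theta_0$ and whenever
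(\ref{eq_range}) holds, the trajectory $x_i$ of (\ref{eq_sysy}) exists for all
$\theta\geq\theta_0$ and satisfies
\begin{align}
|y_i(\theta)|&\leq\beta_y\big(|x_i(\theta_0)|,\theta-\theta_0\big)
+\gamma_y\big(\|y_{i-1}\|_\infty^{[\theta_0,\theta]}\big)\nonumber\\
&\qquad+\sigma_y\big(\|w_i\|_\infty^{[\theta_0,\theta]}\big),
\label{eq_y}\\
|x_i(\theta)|&\leq\beta_x\big(|x_i(\theta_0)|,\theta-\theta_0\big)
+\gamma_x\big(\|y_{i-1}\|_\infty^{[\theta_0,\theta]}\big)\nonumber\\
&\qquad+\sigma_x\big(\|w_i\|_\infty^{[\theta_0,\theta]}\big).
\label{eq_x}
\end{align}
If $\gamma_y(r)\leq\bar\gamma r$ for some $\bar\gamma<1$ and all $r\geq0$,
then (\ref{eq_sysy}) is disturbance string stable.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_ios}.
\end{proof}

\section{Platoon control with a delay-based spacing policy}\label{sec_control}
In \cite{bj}, Theorem~\ref{thm_ios} is applied to a controller under which
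each vehicle should pass every point of the road a time $\Delta t$ after its
predecessor. This closed loop is recalled in Section~\ref{sec_model} and
analyzed in Section~\ref{sec_analysis}. Theorems~\ref{thm_iss}
and~\ref{thm_ios} do not depend on this section.

\subsection{Platoon model and controller}\label{sec_model}
The independent variable is the position $s\geq0$, and a prime denotes
$\dd/\dd s$. Let $t_i(s)$ be the time at which vehicle $i$ passes $s$ and let
$v_{\rm ref}>0$ be the reference velocity. Put
\begin{align*}
e_{0,i}(s)=t_i(s)-i\Delta t-\int_0^s\frac{\dd\tau}{v_{\rm ref}(\tau)}.
\end{align*}
After the feedback linearization of \cite[Section~IV]{bj}, the vehicles obey
\begin{align}
e_{0,i}'=e_{1,i},\quad e_i'=Ae_i+B\bar u_i+\rho(s,e_i)w_i.
\label{eq_veh}
\end{align}
Here $e_i=(e_{1,i},\ldots,e_{n-1,i})$, the first component is
$e_{1,i}=1/v_i-1/v_{\rm ref}$ with $v_i$ the velocity, and $(A,B)$ is a chain
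of $n-1$ integrators. A bound on $\rho$ is used in the proof of
\cite[Lemma~4]{bj}. It has to be uniform in $s$ and is stated here as a
hypothesis.

\begin{assumption}\label{ass_rho}
There is $c_e>0$ such that, on the set $s\geq0$, $|e_i|\leq c_e$, the model
(\ref{eq_veh}) is valid and $\rho$ is bounded, continuous, and locally
Lipschitz in $e_i$.
\end{assumption}

Fix $\kappa>0$ and $0<\kappa_0<1$. For quantities $z_i$ indexed by the
vehicles, write $Lz_0=z_0$ and
\begin{align*}
Lz_i=z_i-(1-\kappa_0)z_{i-1}-\kappa_0z_0,\quad i\geq1.
\end{align*}
The tracking error $\delta_i=(\delta_{1,i},\ldots,\delta_{n-1,i})$ and the
controller of \cite{bj} are then
\begin{align}
\delta_{k,i}&=Le_{k-1,i}+\kappa e_{k,i},\label{eq_deltadef}\\
\bar u_i&=-\kappa^{-1}Le_{n-1,i}+K\delta_i.\label{eq_ctrl}
\end{align}
The timing errors relative to the predecessor and the leader are
$\Delta_i=e_{0,i}-e_{0,i-1}$ and $\Delta_i^0=e_{0,i}-e_{0,0}$. As in
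\cite{bj}, the state is $x_i=(\Delta_i,\delta_i)$.

Differentiating (\ref{eq_deltadef}) gives
\begin{align}
\delta_i'=(A+\kappa BK)\delta_i+\eta_i,\quad
\eta_{k,i}=L\nu_{k-1,i}+\kappa\nu_{k,i},
\label{eq_delta}
\end{align}
where $\nu_{k,i}$ is component $k$ of $\rho(s,e_i)w_i$ and $\nu_{0,i}=0$.
Moreover, (\ref{eq_deltadef}) for $k=1$ says that $z_i=e_{0,i}$ solves
\begin{align}
\kappa z_i'=-z_i+(1-\kappa_0)z_{i-1}+g_i,
\label{eq_chain}
\end{align}
with $g_0=\delta_{1,0}$ and $g_i=\delta_{1,i}+\kappa_0\Delta_0$ for $i\geq1$.
By subtraction, $z_i=\Delta_i$ solves (\ref{eq_chain}) with $g_i-g_{i-1}$ in
place of $g_i$.

\subsection{Closed-loop stability analysis}\label{sec_analysis}
For (\ref{eq_chain}), a bound that passes from vehicle to vehicle can be
chosen exponential. This leads to the following corrected form of
\cite[Theorem~5]{bj}.

\begin{theorem}\label{thm_loop}
Let Assumption~\ref{ass_rho} hold and let $A+\kappa BK$ be Hurwitz. There are
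$C,\mu,\bar c,\bar c_w>0$, independent of $N$, such that if
\begin{align}
|x_i(0)|<\bar c,\quad|\Delta_i^0(0)|<\bar c,\quad\|w_i\|_\infty<\bar c_w
\label{eq_small}
\end{align}
for all $i$, then the solution of (\ref{eq_veh})--(\ref{eq_ctrl}) exists for
all $s\geq0$ and
\begin{align}
\max_i|x_i(s)|&\leq C\exp(-\mu s)\max_i|x_i(0)|\nonumber\\
&\qquad+C\max_i\|w_i\|_\infty^{[0,s]}.
\label{eq_loop}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_loop}.
\end{proof}

The condition on $\Delta_i^0(0)$ does not appear in \cite[Theorem~5]{bj}. It
is needed because $\Delta_i^0=\Delta_1+\cdots+\Delta_i$ can be large when all
states $x_j$ are small. Through (\ref{eq_deltadef}), the rear vehicles may
then start close to standstill.

\begin{proposition}\label{prop_counter}
Consider vehicles with $\dd v_i/\dd t=u_i+w_i$ and $v_{\rm ref}=1$, so that
$n=2$ and $\rho=-(1+e_{1,i})^3$, and let $K<0$. The closed loop with states
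$x_i=(\Delta_i,\delta_i)$ is not disturbance string stable in the sense of
Definition~\ref{def_dss}.
\end{proposition}
\begin{proof}
Suppose that it is, and fix $0<\varepsilon<\min\{\bar c,\bar c_w\}$. Take
$x_0(0)=0$ and $x_i(0)=(-\varepsilon,0)$ for $i\geq1$. By
(\ref{eq_deltadef}), $e_{1,i}(0)\geq0$, so all initial velocities are
positive. Let $w_N=-\varepsilon$ and let the other disturbances vanish. Then
$|x_i(s)|\leq M$ for some $M$ independent of $i$, $s$, and $N$.

By (\ref{eq_chain}), the derivatives $\Delta_i'$ are uniformly bounded too.
Hence there is $s_1>0$, independent of $N$, such that
$\Delta_i\leq-\varepsilon/2$ on $[0,s_1]$ for all $i\geq1$. On this interval,
\begin{align*}
\kappa e_{1,N}=\delta_{1,N}-(1-\kappa_0)\Delta_N-\kappa_0\Delta_N^0
\geq\tfrac12\kappa_0N\varepsilon-M.
\end{align*}
By (\ref{eq_delta}),
$\delta_{1,N}'=\kappa K\delta_{1,N}+\kappa\varepsilon(1+e_{1,N})^3$ therefore
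tends to infinity uniformly on $[0,s_1]$ as $N\to\infty$. This contradicts
$|\delta_{1,N}|\leq M$.
\end{proof}

\section{Conclusions}\label{sec_concl}
For input-to-state stable vehicles whose coupling gain is bounded by a linear
contraction, disturbance string stability was obtained from one bound that is
inherited along the string. Existence of solutions, uniformity in the platoon
length, and the rate statement of \cite{bj} all follow from that bound. The
same approach covers output coupling and, under Assumption~\ref{ass_rho} and
(\ref{eq_small}), the delay-based controller.

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{thm_iss}}\label{app_iss}
It may be assumed that (\ref{eq_slow}) holds. Otherwise, replace $\beta$ by
its running mean
\begin{align}
\hat\beta(r,s)=\int_0^1\beta(r,us)\,\dd u\geq\beta(r,s).
\label{eq_mean}
\end{align}
This function is of class $\KL$ by dominated convergence, and it satisfies
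(\ref{eq_slow}) with $q=1$ because
$\omega\hat\beta(r,\omega s)=\int_0^\omega\beta(r,us)\,\dd u
\leq\hat\beta(r,s)$.

Choose $\lambda\in(0,1)$ with $\bar\gamma<\lambda^q$, let $c_\beta>1$ solve
\begin{align}
c_\beta=(1-\lambda)^{-q}+\bar\gamma\lambda^{-q}c_\beta,
\label{eq_cbeta}
\end{align}
and define the class $\Kinf$ functions
\begin{align}
\alpha(r)=r+\frac{2\beta(r,0)}{1-\bar\gamma},\qquad
\bar\sigma(d)=\frac{2\sigma(d)}{1-\bar\gamma}.
\label{eq_gains}
\end{align}
Set $\bar c=\alpha^{-1}(c)$ and $\bar c_w=\min\{c_w,\bar\sigma^{-1}(c)\}$.
Both are infinite if $c=c_w=\infty$.

Take $\theta_0=0$, and let $r=\max_i|x_i(0)|<\bar c$ and
$d=\max_i\|w_i\|_\infty<\bar c_w$. Then $R=\max\{\alpha(r),\bar\sigma(d)\}$
satisfies $r\leq R<c$. The claim is that each $x_i$ exists for all
$\theta\geq0$ and
\begin{align}
|x_i(\theta)|\leq\min\big\{R,\;c_\beta\beta(R,\theta)+\bar\sigma(d)\big\}.
\label{eq_claim}
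\end{align}
This is trivial for $x_{-1}=0$. Assume it for $x_{i-1}$. Then (\ref{eq_iss})
applies from the initial instant $0$, so $x_i$ exists and, by
(\ref{eq_gains}),
\begin{align}
|x_i(\theta)|\leq\beta(r,0)+\bar\gamma R+\sigma(d)\leq R.
\label{eq_step1}
\end{align}
Hence (\ref{eq_iss}) also applies from the initial instant $\lambda\theta$,
and gives
\begin{align}
|x_i(\theta)|&\leq\beta\big(R,(1-\lambda)\theta\big)\nonumber\\
&\qquad+\bar\gamma\big(c_\beta\beta(R,\lambda\theta)+\bar\sigma(d)\big)
+\sigma(d)\nonumber\\
&\leq\big((1-\lambda)^{-q}+\bar\gamma\lambda^{-q}c_\beta\big)
\beta(R,\theta)+\bar\sigma(d)
\label{eq_step2}
\end{align}
by (\ref{eq_slow}) and (\ref{eq_gains}). In view of (\ref{eq_cbeta}), the
claim follows.

If $R=\bar\sigma(d)$, use the first entry in (\ref{eq_claim}). If
$R=\alpha(r)$, use the second. In both cases,
\begin{align*}
|x_i(\theta)|\leq c_\beta\beta\big(\alpha(r),\theta\big)+\bar\sigma(d).
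\end{align*}
Setting the disturbances to zero after $\theta$ does not change
$x_i(\theta)$, so $d$ can be replaced by $\max_i\|w_i\|_\infty^{[0,\theta]}$.
This proves (i), (ii), and (iii). \qed

\subsection{Proof of Theorem~\ref{thm_ios}}\label{app_ios}
Let $\beta$ be the running mean (\ref{eq_mean}) of $\beta_x+\beta_y$, and put
$q=1$, $\sigma=\sigma_x+\sigma_y$, and $\chi(a)=a+\gamma_x(a)$. Define all
other quantities as in Appendix~\ref{app_iss}, with $\chi^{-1}(c)$ in place of
$c$, so that $\chi(R)<c$. The claim is now that each $x_i$ exists for all
$\theta\geq0$ and
\begin{align*}
|x_i(\theta)|&\leq\chi(R),\\
|y_i(\theta)|&\leq
\min\big\{R,\;c_\beta\beta(\chi(R),\theta)+\bar\sigma(d)\big\}.
\end{align*}
It is trivial for index $-1$. Assume it for $i-1$. From the initial instant
$0$, (\ref{eq_y}) gives $|y_i|\leq R$ as in (\ref{eq_step1}), and
(\ref{eq_x}) gives
\begin{align*}
|x_i(\theta)|\leq\beta(r,0)+\gamma_x(R)+\sigma(d)\leq\chi(R).
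\end{align*}
From the initial instant $\lambda\theta$, (\ref{eq_y}) then gives
(\ref{eq_step2}) with $y_i$ and $\chi(R)$ in place of $x_i$ and $R$. This
proves the claim.

If $R=\bar\sigma(d)$, then $|x_i(\theta)|\leq\chi(\bar\sigma(d))$. If
$R=\alpha(r)$, put $b=\beta(\chi(\alpha(r)),\theta/2)$ and apply (\ref{eq_x})
from $\theta/2$ to get
\begin{align*}
|x_i(\theta)|&\leq b+\gamma_x\big(c_\beta b+\bar\sigma(d)\big)+\sigma(d)\\
&\leq\chi\big(c_\beta b+\bar\sigma(d)\big)
\leq\chi(2c_\beta b)+\chi\big(2\bar\sigma(d)\big).
\end{align*}
The last bound thus holds in both cases. Its first term is of class $\KL$ in
$(r,\theta)$ and its second is of class $\Kinf$ in $d$. Truncating the
disturbances as before completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm_loop}}\label{app_loop}
Below, $C$ denotes constants that depend only on $n$, $\kappa$, $\kappa_0$,
$K$, and the bound on $\rho$. Fix $0<\mu\leq\kappa_0/(2\kappa)$ such that
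$\|\exp((A+\kappa BK)s)\|\leq C\exp(-\mu s)$ for $s\geq0$.

First consider (\ref{eq_chain}) with arbitrary inputs $g_i$. Let $p\geq0$ be a
smooth function with $p'\geq-\mu p$. If $|z_j(0)|\leq p(0)$ and $|g_j|\leq p$
for all $j\leq i$, then
\begin{align}
|z_i|\leq P:=2p/\kappa_0.\label{eq_comp}
\end{align}
Indeed, $\kappa P'+P\geq(1-\kappa_0/2)P=(1-\kappa_0)P+p$. Thus
$|z_{i-1}|\leq P$ implies $\kappa(P\pm z_i)'+(P\pm z_i)\geq0$, so the
functions $P\pm z_i$ remain nonnegative, and (\ref{eq_comp}) follows by
induction.

Now let $[0,S]$ be an interval on which the solution exists and all
$|e_i|\leq c_e$, and put
\begin{align*}
b(s)=\exp(-\mu s)\max_i|x_i(0)|+\max_i\|w_i\|_\infty^{[0,S]}.
\end{align*}
Note that $b'\geq-\mu b$. Variation of constants in (\ref{eq_delta}) gives
$|\delta_i|\leq Cb$ on $[0,S]$. Then (\ref{eq_comp}) for $i=0$ gives
$|\Delta_0|\leq Cb$, so the inputs $g_i$ of Section~\ref{sec_model} satisfy
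$|g_i|\leq Cb$. Applying (\ref{eq_comp}) to $z_i=\Delta_i$, with inputs
$g_i-g_{i-1}$, yields $|\Delta_i|\leq Cb$. This is (\ref{eq_loop}) at $s=S$.

It remains to show that $S$ is arbitrary. By (\ref{eq_small}),
$|e_{0,i}(0)|<2\bar c$. Applying (\ref{eq_comp}) to $z_i=e_{0,i}$ with
constant $p$ gives $|e_{0,i}|\leq C(\bar c+\bar c_w)$ on $[0,S]$. Solving
(\ref{eq_deltadef}) for $e_{k,i}$, successively for $k=1,\ldots,n-1$, then
gives $|e_i|\leq C(\bar c+\bar c_w)$. At $s=0$ this bound follows from
(\ref{eq_small}) and (\ref{eq_deltadef}) alone. Choose $\bar c$ and $\bar c_w$
so that it is at most $c_e/2$. By continuity no $|e_i|$ ever reaches $c_e$, so
the solution stays bounded and exists for all $s\geq0$. \qed

\end{document}
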